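# A Multiple Testing Approach to Optimal Variable Selection in Additive Models under a Single Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies variable selection in high-dimensional nonparametric additive models when the error has conditional mean zero and a bounded unconditional moment of order $q>1$. Its variance may be infinite, and its heteroskedasticity is otherwise unrestricted. We construct a multiple-stage procedure that tests one covariate at a time, tolerates any number of pseudo-signals, and recovers the true model. For a bounded number of signals and polynomially small error probabilities, the signal strength it needs is minimax optimal up to a constant factor. With polynomially many covariates and components of smoothness $d>1$, the Gaussian testing rate $n^{-2d/(4d+1)}$ is attainable up to logarithms if and only if $q\ge 8d/(2d+1)$. We obtain the optimal rate for every smaller $q$ as well.

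**Keywords:** Additive model, heavy tails, heteroskedasticity, minimax rate, model selection, multiple testing.

***JEL classification:*** C12, C14, C52.

## 1 Introduction

Choosing the relevant regressors from a long list of candidates is a basic task in econometrics and statistics. Leading tools for linear models are penalization (Tibshirani, 1996), screening (Fan and Lv, 2008), and the one-covariate-at-a-time multiple testing (OCMT) method of Chudik, Kapetanios and Pesaran (2018). They were carried over to nonparametric additive models by Huang, Horowitz and Wei (2010), Fan, Feng and Song (2011), and Su, Yang, Zhang and Zhou (2022, SYZZ hereafter), respectively.

The main theorem of SYZZ, their Theorem 3.1, shows that multiple-stage OCMT selects all signals and no noise variables. It needs errors with exponential-type tails and bounded conditional variance, polynomially many covariates, and few pseudo-signals, which remain in the selected model until an adaptive group Lasso step removes them. It also needs every signal to be polynomially stronger than the estimation rate $n^{-d/(2d+1)}$.

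In this paper, we assume of the error only that $E(\varepsilon|X)=0$ and that $E|\varepsilon|^q$ is bounded for some $q>1$. Let $p$ be the number of covariates, $\delta$ the permitted error probability, and $\ell=\log(np/\delta)$. We recover the true model whenever each signal has $L^2$ norm at least a constant multiple of

$$
\rho_n=\max\left\{\Big(\frac{\sqrt\ell}{n}\Big)^{\frac{2d}{4d+1}},\ \Big(\frac{\ell}{n}\Big)^{\nu}\right\},\qquad
\nu=\begin{cases}\dfrac{(q-1)(2d+1)}{2q(d+1)},&1<q\le2,\\[2ex] \dfrac{q(2d+1)}{2q(2d+1)+4},&q\ge2.\end{cases}\tag{1.1}
$$

Our contribution has three parts. First, for polynomial $p/\delta$, this rate is polynomially smaller than that of SYZZ whenever $q>2-1/(2d^2+2d+1)$, a range that includes errors of infinite variance. For $d=2$, their $n^{-2/5}$ becomes $n^{-5/12}$ with two moments and $n^{-4/9}$ with $16/5$ moments, up to logarithms. Second, $p$ may grow exponentially in a power of $n$, every covariate may be a pseudo-signal, and no pseudo-signal is retained. Third, we show that no procedure can improve on (1.1) when $\delta$ is polynomially small in $np$. The sharp rate uses one condition that SYZZ do not impose, namely bounded bivariate densities. Without it, we still obtain exact recovery at the rate $(\ell/n)^{d/(2d+1)}$ from two moments.

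The closest competing result is Wahl (2014, Corollary 3). For Gaussian errors independent of the covariates, he attains the testing rate of Ingster (1993) over Sobolev classes by searching through all subsets of a known size. He does not need bivariate densities. Butucea and Stepanova (2017) study selection, and Kotekal and Gao (2023) detection, in Gaussian white noise. Rates that depend on the number of moments are known for linear regression (Sun, Zhou and Fan, 2020) and change point testing (Li, Chen, Wang and Yu, 2023). To our knowledge, the separation rate (1.1) and its transition at $q=8d/(2d+1)$ are new even for a single covariate.

We borrow several ideas. Learning a direction on one subsample and testing it on another goes back to Cox (1975) and is used for conditional means by Lundborg, Kim, Shah and Samworth (2024). Truncation and bounded influence functions are standard in robust mean estimation (e.g., Catoni, 2012). Admitting one variable per stage and pruning afterwards appears, for linear models, in Ing and Lai (2011) and Kapetanios, Sarafidis and Ventouri (2026); see also Kozbur (2020). Our count of the stages is in the spirit of Zhang (2011). The new ingredient is a multiscale statistic that measures net effects at the optimal accuracy without estimating the variance function.

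Section 2 introduces the model and the statistic. Section 3 presents the multiple-stage procedure and its optimality, and Section 4 concludes. Appendix A states the technical lemmas, Appendix B proves the main results, and Appendix C proves the lemmas.

*Notation.* We write $\|W\|_s=(E|W|^s)^{1/s}$, $\|W\|=\|W\|_2$, and $\|\cdot\|_\infty$ for the supremum norm. For vectors and matrices, $|\cdot|$ is the Euclidean (Frobenius) norm. Unmarked integrals are Lebesgue integrals over $[0,1]$. We put $[y]_\tau=\max\{-\tau,\min(y,\tau)\}$ and $\bar q=\min(q,2)$.

## 2 The Model and the Test Statistic

### 2.1 The Model

Let $X\in[0,1]^p$ and

$$
Y=f(X)+\varepsilon,\qquad f(X)=\mu+\sum_{j=1}^p f_j(X_j),\qquad Ef_j(X_j)=0.
$$

We wish to recover $S=\{j:\|f_j\|>0\}$, whose size is denoted by $p^*$. We observe $3n$ independent copies of $(X,Y)$, with $n\ge2$, and split them into three subsamples of size $n$. Averages over these are written $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

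Fix $d>1$ and let $d_0=\lceil d\rceil-1$. The class $\Lambda^d(D)$ consists of the functions whose derivatives of orders $0,\dots,d_0$ are bounded by $D$ and whose $d_0$-th derivative is $(d-d_0)$-Hölder with constant $D$.

### 2.2 Signals, Pseudo-signals, and Net Effects

Let $\mathcal V^{(M)}$ be the space of piecewise polynomials of degree at most $d_0$ on $M$ equal cells of $[0,1]$. Choose a power of two $m\ge2$, and set

$$\mathcal V=\mathcal V^{(m)},\qquad \gamma=m^{-d}.$$

For $A\subseteq\{1,\dots,p\}$, let $\mathcal V_A$ be spanned by the constants and the variables $v(X_j)$ with $v\in\mathcal V$ and $j\in A$. Let $\Pi_A$ be the population least squares projection onto $\mathcal V_A$. We write $\mathcal V_l$ and $\Pi_l$ when $A=\{l\}$. The *net effect* of $X_l$ given the pre-selected set $A$ is

$$
\theta_{l,A}=\Big\{\int(\Pi_lR_A)^2\Big\}^{1/2},\qquad R_A=f-\Pi_Af .
$$

Following SYZZ, we call the members of $S$ *signals*. A signal with a small net effect is *hidden*. A variable outside $S$ is a *pseudo-signal* if its net effect is large, and a *noise variable* otherwise.

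### 2.3 The Test Statistic with Pre-selected Variables

We use the multiwavelet basis of Alpert (1993). The level $M$ ranges over $1,2,4,\dots,m/2$. Let $\Psi_1$ be an orthonormal basis of $\mathcal V^{(2)}$ in $L^2[0,1]$. For $M\ge2$, let $\Psi_M$ be an orthonormal basis of $\mathcal V^{(2M)}\ominus\mathcal V^{(M)}$, chosen cell by cell. Each $\psi\in\Psi_M$ is supported on a cell $I_\psi$ of length $1/M$ and is bounded by $C_dM^{1/2}$. A cell carries at most $2\lceil d\rceil$ members of $\Psi_M$. For $M\ge2$, these are orthogonal to polynomials of degree at most $d_0$.

The tuning parameters are determined by $m$, $\delta\in(0,1)$ and a small number $\eta>0$. Put

$$
L=\ell/\eta,\quad \tau=(n/L)^{1/q},\quad \tau'=\eta\gamma^2n/L,\quad H=m^{\frac d{2d+1}},\quad H_M=\min\{M^{1/2},(m/M)^d\}.
$$

Let $r=2q/(q-2)$ if $q>2$, and $r=\infty$ otherwise. If $2<q<4$, let $u=q$. If $q\ge4$, fix $u=u(d,q)\in(2,r)$ with $4/u-4/r<1/d$. In both cases $2<u\le q$ and $u<r$, and we put $\omega_M=MH_M^{4/u-4/r}$ and $\Omega=\sum_M\omega_M$. With $\zeta=(d-1)/(dq)$, define

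$$
t_M=\frac1\eta\left\{\gamma H\Big(\frac{H_M}{H}\Big)^{2/r+\zeta}+\Big(\frac Mn\Big)^{1/2}H_M^{2/u}\Big(\frac{\Omega}{\omega_M}\Big)^{1/q}\right\},\tag{2.1}
$$

where the second term is omitted if $q\le2$.

Let $\mathcal G=\{2^i\gamma: i=0,1,\dots,\ 2^i\gamma\le D^3\}$ be a grid of trial values, where $D$ is the bound in the assumptions below. For $l\notin A$ and $\vartheta\in\mathcal G$, proceed as follows.

1. On the first subsample, compute the least squares fit $\hat f_A$ of $[Y]_\tau$ on $\mathcal V_A$. Define $\hat\Gamma_l:\mathcal V\to\mathcal V$ by $\int(\hat\Gamma_lv)v'=\mathbb P_1\{v(X_l)v'(X_l)\}$ for $v,v'\in\mathcal V$. Put $U=(\gamma/\vartheta)\{Y-\hat f_A(X)\}$, and $w_\psi=M^{-1/2}\hat\Gamma_l^{-1}\psi$ for $\psi\in\Psi_M$.
2. On the second subsample, compute $Z_\psi=M\,\mathbb P_2\{w_\psi(X_l)[U]_\tau\}$ and
$$g=\sum_M\sum_{\psi\in\Psi_M}t_M\sin(Z_\psi/t_M)\,w_\psi .$$
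3. On the third subsample, compute $\hat{\mathcal X}_{l,A}(\vartheta)=\gamma^{-2}\,\mathbb P_3[g(X_l)U]_{\tau'}$.

The statistic is set to zero if a Gram matrix is singular. We estimate the net effect by

$$
\hat\theta_{l,A}=\max\{\vartheta\in\mathcal G:\hat{\mathcal X}_{l,A}(\vartheta)>1\}.
$$

Here and below, the maximum of an empty set is zero.

The sine in step 2 serves two purposes. Being bounded, it stops cells with very noisy errors from dominating $g$. Its mean is also the imaginary part of a characteristic function, so its bias can be controlled without symmetry or higher moments.

### 2.4 Basic Assumptions

One number $D\ge8$ bounds all the constants of the problem. Put $K=D^{12}$.

**Assumption 1.** $E(\varepsilon|X)=0$ and $\|\varepsilon\|_q\le D$, where $q>1$.

**Assumption 2.** $p^*\le D$ and $|\mu|\le D$. For every $j$, $f_j\in\Lambda^d(D)$ and $X_j$ has a density with values in $[1/D,D]$.

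**Assumption 3.** There is a set $\mathcal P\supseteq S$ such that, for every $A\subseteq\mathcal P$ with $|A|\le2K$:

(i) $\operatorname{Var}\{\sum_{j\in A}h_j(X_j)\}\ge D^{-1}\sum_{j\in A}\operatorname{Var}h_j(X_j)$ for all square integrable $h_j$;

(ii) $\theta_{l,A}\le\gamma$ for all $l\notin\mathcal P$.

**Assumption 4.** For $j\in\mathcal P$ and $l\ne j$, the pair $(X_j,X_l)$ has a density bounded by $D$.

Assumption 1 is unconditional, so the conditional variance may be unbounded or infinite. Unlike SYZZ, we do not require the marginal regressions $E(Y|X_l)$ to be smooth.

Assumption 3 is the counterpart of Assumptions 10 and 11 in SYZZ, with $\mathcal P$ the unknown set of signals and pseudo-signals. We need neither an upper eigenvalue bound nor a bound on $|\mathcal P|$. One may therefore take $\mathcal P=\{1,\dots,p\}$, which makes (ii) vacuous.

For example, let the covariates be independent given a latent factor, with conditional densities in $[c,1/c]$. Conditioning on the factor shows that Assumptions 3 and 4 hold with $\mathcal P=\{1,\dots,p\}$ and $D\ge c^{-2}$. Every irrelevant covariate can be a pseudo-signal in this design.

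### 2.5 The Properties of the Test Statistic

**Proposition 2.1.** *Suppose that Assumptions 1–4 hold. There is $b=b(d,q)$ such that, if*

$$\eta\le D^{-b}\quad\text{and}\quad\gamma\ge\eta^{-3}\rho_n,\tag{2.2}$$

*then with probability at least $1-\delta$,*

$$
\tfrac14\theta_{l,A}-e_A\le\hat\theta_{l,A}\le2\theta_{l,A}+e_A,\qquad e_A=\gamma+D^{-6}\|R_A\|,\tag{2.3}
$$

*for all $A\subseteq\mathcal P$ with $|A|\le K$ and all $l\notin A$.*

The accuracy $\gamma$ can be much smaller than the $L^2$ error of $\hat f_A$. Only the part of that error which $X_l$ can predict matters, and Lemma A.4 shows that this part is negligible.

## 3 The Multiple-Stage Procedure

### 3.1 The Procedure and Its Properties

Start from $A=\emptyset$. At each stage, compute $\hat\theta_{l,A}$ for every $l\notin A$. If the largest value exceeds $D^4\gamma$, add one maximizer to $A$ and continue. Otherwise stop. Let $\hat A$ be the final set and $\hat k_s=|\hat A|$ the number of stages at which a variable is added. To remove pseudo-signals, retest each selected variable against the others:

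$$
\hat S=\{l\in\hat A:\hat\theta_{l,\hat A\setminus\{l\}}>D^{12}\gamma\}.
$$

Let $\mathrm{TPR}=|\hat S\cap S|/p^*$, $\mathrm{FPR}=|\hat S\setminus S|/(p-p^*)$ and $\mathrm{FDR}=|\hat S\setminus S|/\max(|\hat S|,1)$, whenever the denominators are positive. In contrast to SYZZ, we count pseudo-signals as false discoveries.

**Theorem 3.1.** *Suppose that Assumptions 1–4 and (2.2) hold. Then, with probability at least $1-\delta$, we have $\hat k_s<K$ and*

$$\{j:\|f_j\|\ge D^{16}\gamma\}\subseteq\hat S\subseteq S.$$

*Consequently:*

*(i) $E(\mathrm{FPR})\le\delta$ and $E(\mathrm{FDR})\le\delta$, whatever the signal strengths;*

*(ii) if $\min_{j\in S}\|f_j\|\ge D^{16}\gamma$, then $\Pr(\hat S=S)\ge1-\delta$ and $E(\mathrm{TPR})\ge1-\delta$.*

Take $\eta=D^{-b}$ and the largest $m$ allowed by (2.2). Exact recovery then holds whenever

$$\min_{j\in S}\|f_j\|\ge 2^dD^{3b+16}\rho_n.\tag{3.1}$$

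If no $m\ge2$ is allowed, (3.1) forces $S=\emptyset$, and we return the empty set.

For fixed $D$, the procedure takes $O(np\log^2n+m^3)$ arithmetic operations, and $m\le n^{1/2}$. This is because each observation meets $O(\log n)$ basis functions per covariate and $|\mathcal G|=O(\log n)$.

### 3.2 Optimality

**Theorem 3.2.** *Let $\delta\le1/8$ and $\log(p/\delta)\le n$. There is $c=c(d,q)>0$ with the following property. For every selector $\tilde S$, there is a distribution satisfying Assumptions 1–4, with independent uniform covariates and $p^*\le1$, such that $\Pr(\tilde S\ne S)>\delta$ and every signal satisfies*

$$
\|f_j\|\ge c\max\left\{\Big(\frac{\sqrt{\log(p/\delta)}}n\Big)^{\frac{2d}{4d+1}},\ \Big(\frac{\log(1/\delta)}n\Big)^\nu\right\}.
$$

Fix $D$ and $c_0>0$. For $\delta\le(np)^{-c_0}$, Theorems 3.1 and 3.2 identify $\rho_n$ as the minimax signal strength, with no logarithmic gap. This covers the setting of SYZZ, where $p$ is polynomial in $n$ and the error probabilities are polynomially small. For fixed $\delta$ and $p$ a positive power of $n$, the bounds still match if $q>8d/(2d+1)$. Otherwise they differ by a power of $\log n$.

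The three regimes have different causes. For $q>8d/(2d+1)$, the hardest signal oscillates over the whole interval, as with Gaussian errors. For $2\le q<8d/(2d+1)$, it is one narrow bump placed where the conditional variance is large. For $q<2$, rare outliers that are absent from the sample can make a null component look like such a bump.

### 3.3 Dealing with Unbounded Bivariate Densities

Let $\check v\in\mathcal V$ be the least squares fit of $[Y]_\tau-\hat f_A(X)$ on $\mathcal V_l$ in the second subsample, and let $\check\theta_{l,A}=(\int\check v^2)^{1/2}$.

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold, and run the procedure with $\check\theta$ in place of $\hat\theta$. The conclusions of Theorem 3.1 hold if (2.2) is satisfied with $\rho_n$ replaced by*

$$\check\rho_n=(\ell/n)^{(1-1/\bar q)\,2d/(2d+1)}.$$

For $q\ge2$ this is $(\ell/n)^{d/(2d+1)}$. For polynomial $p/\delta$, it is still below the strength that SYZZ require.

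### 3.4 Diverging $p^*$

The theorems are nonasymptotic, so $D$ may grow with $n$. By (3.1), a diverging $p^*$ costs a polynomial factor, which we do not claim to be optimal. If the constants in the assumptions are fixed but unknown, and Assumption 3 holds for all subsets of $\mathcal P$, one may let $D$ diverge arbitrarily slowly. The tuning then uses only $d$ and $q$, at the cost of an arbitrarily slowly growing factor in (3.1).

## 4 Conclusion

We have determined the signal strength needed for exact selection in additive models under one unconditional moment, and attained it by testing one covariate at a time. The results concern rates: the constants are conservative, and the number of stages is bounded by a power of $D$ rather than by $p^*$. We leave open whether Assumption 4 is needed for the sharp rate, and whether the second term of (1.1) must involve $\log p$ when $\delta$ is fixed.

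## Appendix A: Technical Lemmas

In the appendices, $y\lesssim z$ means $y\le D^cz$ for an exponent $c=c(d,q)$ that does not depend on $\eta$. Factors such as $K$ and $p^*$ are thus absorbed. The exponent $b$ in (2.2) is chosen last, so that $y\lesssim\eta$ implies $y\le1/2$. An event is *likely* if its complement has probability $\lesssim me^{-L}$.

Put $\lambda=(L/n)^{1-1/\bar q}$. We have $\gamma^{-1}=H^{2d+1}$, $m=H^{2+1/d}$ and $(1-1/\bar q)/\nu=1+(1-2/r)/(2d+1)$. Hence (2.2) gives

$$
\lambda H^{1-2/r}\le\eta^2\gamma,\qquad (mL)^{1/2}/n\le\eta^2\gamma^2.\tag{A.1}
$$

The condition of Theorem 3.3 gives $m^{1/2}\lambda\le\eta^2\gamma$ instead. In either case,

$$
\lambda\le\eta^2\gamma\le\eta^2/m,\qquad (L/n)^{1/2}\le\lambda,\qquad\tau^{1-q}=\tau L/n\le\lambda.\tag{A.2}
$$

In particular, $m\le n^{1/2}$ and $\log m\le L$. Assumptions 1–3 and (A.2) are maintained below. Throughout, $A\subseteq\mathcal P$, $|A|\le K$ and $l\notin A$.

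**Lemma A.1.** *Let $\mathbb P$ be an average over $n$ i.i.d. observations. Each bound below holds with probability at least $1-2e^{-L}$.*

*(i) Let $F$ be 1-Lipschitz for a seminorm $|\cdot|_*$, with $|\xi|_*\le B$ and $E|\xi|_*^2\le V^2$. Then*
$$|F(\mathbb P\xi)-EF(\mathbb P\xi)|\le3V(L/n)^{1/2}+2BL/n.$$
*For the Euclidean norm, $|\mathbb P\xi-E\xi|\le4V(L/n)^{1/2}+2BL/n$.*

*(ii) If $|w|\le B$ and $\|W\|_q\lesssim1$, then $|\mathbb P(w[W]_\tau)-E(wW)|\lesssim B\lambda$. The same holds with $\bar q$ replacing $q$ in the hypothesis and in $\tau$.*

*(iii) For a countable class of functions $h$ with $|h-Eh|\le B$ and $\operatorname{Var}h\le V^2$, the variable $T=\sup_h(\mathbb Ph-Eh)$ satisfies $T\le2ET+V(2L/n)^{1/2}+2BL/n$.*

**Lemma A.2.** *Let $\bar\gamma=D^2\gamma$ and $F_A=\max_{j\in S\setminus A}\|f_j\|$. Then*

$$
D^{-1/2}F_A\le\|R_A\|\le\bar\gamma+\sum_{j\in S\setminus A}\min\{D\theta_{j,A},\|f_j\|\},\tag{A.3}
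$$

$$
\|R_A\|^2-\|R_{A\cup\{l\}}\|^2\ge\theta_{l,A}^2/D.\tag{A.4}
$$

**Lemma A.3.** *Under Assumption 4, for every integrable $w$,*

$$
\|\Pi_Af\|_\infty\lesssim1,\qquad\|\Pi_Aw(X_l)\|_\infty\lesssim\|w(X_l)\|_1,\qquad\|\Pi_lR_A-f_l\|_\infty\lesssim\gamma+\|R_A\|.
$$

**Lemma A.4.** *(i) Let $B$ be $A$ or a singleton. Let $h(X)$ be nonrandom as a function, with $\|h\|\lesssim1$ and $\|h\|_\infty\lesssim m^{1/2}$. It is likely that the least squares fit $\hat v$ of $[Y]_\tau-h$ on $\mathcal V_B$ in one subsample satisfies $\|\hat v-\Pi_B(f-h)\|\lesssim m^{1/2}\lambda$.*

*(ii) Under Assumption 4, it is likely that $\|\hat f_A\|_\infty\lesssim1$ and $\|\Pi_l(\hat f_A-\Pi_Af)\|_\infty\lesssim\lambda$.*

*(iii) Let $\Gamma_l=E\hat\Gamma_l$. It is likely that, for all $v\in\mathcal V$,*
$$\|\hat\Gamma_l^{-1}v\|_\infty\lesssim\|v\|_\infty,\qquad\|\hat\Gamma_l^{-1}\Gamma_lv-v\|_\infty\lesssim\eta\|v\|_\infty/H.$$

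**Lemma A.5.** *Let (A.1) hold, and put $N_M=n/M$ and $k=\min(q,3)$. Then:*

*(a) $H\tau^{1-q}\le\eta\gamma$.*

*(b) $\eta t_M\ge\gamma H_M$. If $q>2$, also $\eta t_M\ge H_M^{2/u}N_M^{-1/2}$.*

*(c) $\sum_MH_M(N_Mt_M)^{1-k}\lesssim\eta\gamma$.*

*(d) If $q>2$, then $\sum_MH_M^2(N_Mt_M^2)^{-q/2}\le\eta^q$.*

*(e) If $q\le2$, then $\lambda\sum_Mt_M\lesssim\eta\gamma^2$. If $q>2$, then $\lambda(\sum_Mt_M^rH_M^{-2})^{1/r}\lesssim\eta\gamma^2$.*

The next lemma is the central step.

**Lemma A.6.** *Let (A.1) hold. Let $U$ be a fixed function of $(X,Y)$ with $\|U\|_q\lesssim1$, and let $w_\psi$ be fixed functions with $|w_\psi|\lesssim\mathbf 1_{I_\psi}$. Put*

$$a_\psi=M\,E\{w_\psi(X_l)U\},\qquad Q=\sum_MM^{-1}\sum_{\psi\in\Psi_M}a_\psi^2.$$

*Suppose that $Q\lesssim\gamma^2$ and $|a_\psi|\lesssim\gamma H_M$. With $g$ as in step 2 of Section 2.3, it is likely that*
$$\big|\mathbb P_3[g(X_l)U]_{\tau'}-Q\big|\lesssim\eta\gamma^2.$$

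## Appendix B: Proofs of the Main Results

**Proof of Proposition 2.1.** Fix $A$, $l$ and $\vartheta\in\mathcal G$ with $\vartheta\ge D^{-6}\|R_A\|$. Condition on a first subsample for which Lemma A.4(ii) and (iii) hold. Then $\|U\|_q\lesssim1$. Since $\hat\Gamma_l$ acts separately on each of the $m$ cells, $|w_\psi|\lesssim\mathbf 1_{I_\psi}$.

Let $v=\Pi_l(f-\hat f_A)$. Lemmas A.3 and A.4 give

$$\|v-\Pi_lR_A\|_\infty\lesssim\eta\vartheta,\qquad\|v\|\lesssim\vartheta,\qquad\|v-f_l\|_\infty\lesssim\vartheta.$$

The second bound yields $M^{1/2}|\int\psi v|\lesssim M^{1/2}\vartheta$. For $M\ge2$, the third bound and a Taylor expansion of $f_l$ on $I_\psi$ yield
$$M^{1/2}\Big|\int\psi v\Big|\lesssim M^{-d}+\vartheta\lesssim\vartheta(m/M)^d.$$
As $H_1=1$, we have $M^{1/2}|\int\psi v|\lesssim\vartheta H_M$ at every level. Summing the expansion of $v$ gives $\|v\|_\infty\lesssim\vartheta\sum_MH_M\lesssim\vartheta H$.

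By Lemma A.4(iii), $\tilde v=\hat\Gamma_l^{-1}\Gamma_lv$ therefore satisfies $\|\tilde v-v\|_\infty\lesssim\eta\vartheta$. Since $w_\psi\in\mathcal V$ and $\hat\Gamma_l$ is self-adjoint,

$$a_\psi=\frac\gamma\vartheta M\int w_\psi\Gamma_lv=\frac\gamma\vartheta M^{1/2}\int\psi\tilde v.$$

Hence $|a_\psi|\lesssim\gamma H_M$ and $Q=(\gamma/\vartheta)^2\int\tilde v^2\lesssim\gamma^2$. Moreover, $|Q/\gamma^2-\theta_{l,A}^2/\vartheta^2|\lesssim\eta$. By Lemma A.6, it is likely that

$$\big|\hat{\mathcal X}_{l,A}(\vartheta)-\theta_{l,A}^2/\vartheta^2\big|\le1/2.\tag{B.1}$$

There are at most $(2p)^{K+1}|\mathcal G|$ triples $(A,l,\vartheta)$. The probability that (B.1) fails for one of them is $\lesssim(np)^{K+3}\{\delta/(np)\}^{1/\eta}$, so it is at most $\delta$ when $b$ is large.

Suppose that (B.1) holds for all these triples. If $\hat\theta_{l,A}>e_A$, apply it at $\vartheta=\hat\theta_{l,A}$ to obtain $\hat\theta_{l,A}\le2\theta_{l,A}$. This proves the upper bound in (2.3).

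The lower bound is trivial unless $\theta_{l,A}>4e_A$. In that case, since $\theta_{l,A}\le D^{1/2}\|f-\mu\|\le D^3$, some $\vartheta\in\mathcal G$ lies in $(\theta_{l,A}/4,\theta_{l,A}/2]$. By (B.1), $\hat{\mathcal X}_{l,A}(\vartheta)>1$, so $\hat\theta_{l,A}>\theta_{l,A}/4$. ∎

**Proof of Theorem 3.1.** We work on the event (2.3). Let $\hat\Theta_A=\max_{l\notin A}\hat\theta_{l,A}$. By (A.3), $\max_l\theta_{l,A}\ge D^{-2}(\|R_A\|-\bar\gamma)$. Together with (2.3) and $D\ge8$, this gives

$$\|R_A\|\le D^3(\hat\Theta_A+2\bar\gamma).\tag{B.2}$$

Suppose that a stage adds $l$ to $A\subseteq\mathcal P$, where $|A|\le K$. Then $\hat\Theta_A>D^2\bar\gamma$, so $\|R_A\|\le2D^3\hat\Theta_A$ and $e_A\le\hat\Theta_A/2$. By (2.3),

$$\theta_{l,A}\ge\hat\Theta_A/4\ge\max\{2D\bar\gamma,\ \|R_A\|/(8D^3)\}.$$

Thus $l\in\mathcal P$ by Assumption 3(ii). By (A.4), $\|R_A\|\ge2\bar\gamma$ and $\|R_{A\cup\{l\}}\|^2\le(1-D^{-9})\|R_A\|^2$. By (A.3),

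$$D^{-1}F_A^2\le\|R_A\|^2\le4D^2F_A^2.$$

Each positive value of $F_A$ can therefore occur in at most $1+D^9\log(4D^3)<D^{11}$ such stages. There are at most $D$ positive values. By induction over the stages, $\hat A\subseteq\mathcal P$ and $\hat k_s<K$. At termination, (B.2) and (A.3) give $\|R_{\hat A}\|\le D^6\bar\gamma$ and $F_{\hat A}\le D^7\bar\gamma$.

Now let $l\in\hat A$ and $B=\hat A\setminus\{l\}$. If $l\notin S$, then $F_B=F_{\hat A}$, so $\|R_B\|\le(D^8+1)\bar\gamma$ by (A.3). Hence

$$\hat\theta_{l,B}\le(2D^{1/2}+1)\|R_B\|+\gamma\le D^{10}\bar\gamma=D^{12}\gamma,$$

and $l$ is removed.

Finally, let $\|f_l\|\ge D^{16}\gamma=D^{14}\bar\gamma$. Then $l\in\hat A$ by the bound on $F_{\hat A}$. By (A.3),
$$D^{13}\bar\gamma\le\|R_B\|\le D\theta_{l,B}+D^9\bar\gamma.$$
It follows from (2.3) that $\hat\theta_{l,B}\ge D^{-2}\|R_B\|-D^8\bar\gamma>D^{10}\bar\gamma$, so $l$ is retained. Parts (i) and (ii) follow because the three rates lie in $[0,1]$. ∎

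**Proof of Theorem 3.2.** It suffices to treat the two terms separately. Let $X$ be uniform on $[0,1]^p$ and $\mathcal P=\{1,\dots,p\}$. Fix a nonzero smooth $\varphi_0$ supported in $(0,1)$, with $\int\varphi_0=0$ and derivatives of orders $0,\dots,\lceil d\rceil$ bounded by one. For $a\le1$, any sum of the disjointly supported bumps $\pm a^d\varphi_0(x/a-i)$, with $i$ an integer, belongs to $\Lambda^d(2)$.

*The first term.* We use Ingster's mixture argument. Let $J=\lceil\{9n^2/\log(p/\delta)\}^{1/(4d+1)}\rceil$. Let $Y\in\{-1,1\}$ have conditional mean $f$, so that $|\varepsilon|\le2$. Under the null, $f=0$. Under the mixture,

$$f=J^{-d}\sum_{i=0}^{J-1}s_i\varphi_0(JX_j-i),$$

where $j$ is uniform on $\{1,\dots,p\}$ and the $s_i$ are independent random signs. Each such $f$ has norm $J^{-d}(\int\varphi_0^2)^{1/2}$, which is of the required order.

The product of the likelihood ratios of $f$ and $f'$ has null mean $(1+Eff')^{3n}$. This equals one if the two functions involve different coordinates. Using $\cosh y\le e^{y^2/2}$, the chi-squared divergence of the mixture from the null is at most

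$$p^{-1}\exp(9n^2J^{-4d-1}/2)\le\delta^{-1/2}.$$

If all error probabilities were at most $\delta$, the Cauchy–Schwarz inequality for the event $\{\tilde S\ne\emptyset\}$ would give $(1-2\delta)^2\le\delta^{1/2}$. This is false for $\delta\le1/8$.

*The second term.* Compare $f=0$ with $f=h(X_1)$, where $h(x)=a^d\varphi_0(x/a)$ has norm proportional to $a^{d+1/2}$. The two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the Kullback–Leibler divergence between the laws of the sample (Tsybakov, 2009, Lemma 2.6). Since $\delta^{1/4}/4>\delta$, it suffices to arrange $\mathrm{KL}\le\frac14\log(1/\delta)$. Let $\mathcal N$ be an independent standard normal variable.

If $q\ge2$, use $\varepsilon=\sigma(X_1)\mathcal N/\|\mathcal N\|_q$ under both hypotheses, with $\sigma=a^{-1/q}$ on $[0,a]$ and $\sigma=1$ elsewhere. Then $E|\varepsilon|^q\le2$ and $\mathrm{KL}\le C_qna^{2d+1+2/q}$.

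If $q<2$, let $a\le1/2$, and let $B$ be an independent Bernoulli variable with mean $\pi=a^{(1+dq)/(q-1)}$. Use $Y=h(X_1)+\mathcal N$ under the alternative and

$$Y=h(X_1)(1-B/\pi)+\mathcal N$$

under the null. The latter has $E(Y|X)=0$ and $\|Y\|_q\le3$. The ratio of the alternative to the null conditional density is one for $X_1>a$, and at most $1/(1-\pi)$ otherwise. Hence $\mathrm{KL}\le6na\pi=6na^{(d+1)q/(q-1)}$.

In both cases, $\mathrm{KL}\le Cn\,a^{(d+1/2)/\nu}$. Choose $a^{d+1/2}$ to be a small multiple of $\{\log(1/\delta)/n\}^\nu$. ∎

**Proof of Theorem 3.3.** Apply Lemma A.4(i) to the first subsample with $h=0$. This gives $\|\hat f_A-\Pi_Af\|\lesssim m^{1/2}\lambda$. In particular $\|\hat f_A\|\lesssim1$, and $\|\hat f_A\|_\infty\lesssim m^{1/2}$ by (C.1) below. Apply the lemma again to the second subsample, with $B=\{l\}$ and $h=\hat f_A$. It is likely that

$$\|\check v-\Pi_lR_A\|\lesssim m^{1/2}\lambda\le\eta^2\gamma.$$

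By the union bound used for Proposition 2.1, $|\check\theta_{l,A}-\theta_{l,A}|\le\gamma$ for all $A$ and $l$ with probability at least $1-\delta$. Thus (2.3) holds for $\check\theta$. The proof of Theorem 3.1 uses Assumption 4 only through (2.3), so it applies unchanged. ∎

## Appendix C: Proofs of the Technical Lemmas

**Proof of Lemma A.1.** Part (i) is the martingale argument of Yurinskii (1976). The $i$-th Doob difference of $F(\mathbb P\xi)$ is at most $(|\xi_i|_*+E|\xi|_*)/n$ in absolute value. The differences are thus bounded by $2B/n$, and their conditional variances sum to at most $4V^2/n$. Bernstein's inequality for martingales (Freedman, 1975) gives the first bound. For the second, take $F(z)=|z-E\xi|$, for which $EF(\mathbb P\xi)\le Vn^{-1/2}$.

For (ii), the truncation bias is $\lesssim B\tau^{1-q}$, and $E[W]_\tau^2\lesssim\tau^{2-\bar q}$. Apply (i), (A.2) and the identity $\tau^{2-\bar q}L/n=\lambda^2$.

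Part (iii) follows from Bousquet (2002), whose inequality states that, with probability at least $1-e^{-L}$,
$$T\le ET+\{2L(V^2+2B\,ET)/n\}^{1/2}+BL/(3n).\qquad∎$$

**Proof of Lemma A.2.** Write $R_A=\sum_{j\in A\cup S}\Delta_j(X_j)$ with centered $\Delta_j$, where $\Delta_j=f_j$ for $j\notin A$. Assumption 3(i) gives $\|\Delta_j\|\le D^{1/2}\|R_A\|$. This proves the first inequality in (A.3).

Taylor's theorem gives $\sum_{j\in S}\|f_j-\Pi_jf_j\|\le\bar\gamma$. Since $R_A\perp\mathcal V_A$,

$$\|R_A\|^2=E(R_Af)\le\bar\gamma\|R_A\|+\sum_{j\in S\setminus A}\|\Pi_jR_A\|\,\|f_j\|.$$

Each summand is at most $\|R_A\|\|f_j\|$. It is also at most $D^{1/2}\theta_{j,A}\cdot D^{1/2}\|R_A\|$. This completes (A.3). The left side of (A.4) equals $\|\Pi_{A\cup\{l\}}R_A\|^2\ge\|\Pi_lR_A\|^2\ge\theta_{l,A}^2/D$. ∎

The next two proofs use the following facts. Norms on polynomials of fixed degree are equivalent. Together with Assumptions 2 and 3(i), this gives

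$$\|v\|_\infty\lesssim m^{1/2}\|v\|\qquad\text{for }v\in\mathcal V_A\text{ or }v\in\mathcal V_j.\tag{C.1}$$

Let $\varphi$ range over a basis of $\mathcal V_j$ that is orthonormal for $\|\cdot\|$, with each element supported on one cell. Then $\|m^{1/2}\varphi\|_1\lesssim1$ and

$$\|\Pi_jW\|_\infty\lesssim\max_\varphi|E(m^{1/2}\varphi W)|.\tag{C.2}$$

**Proof of Lemma A.3.** By (C.2), $\|\Pi_jW\|_\infty\lesssim\|W\|_\infty$. If $i\ne j$ and one of the two indices lies in $\mathcal P$, then (C.2) and Assumption 4 give

$$\|\Pi_jw(X_i)\|_\infty\lesssim\|w(X_i)\|_1.\tag{C.3}$$

For integrable $W$, let $\beta_W=|EW|+\max_{j\in A}\|\Pi_jW\|_\infty$. Write $v=\Pi_AW=EW+\sum_{j\in A}v_j$ with centered $v_j\in\mathcal V_j$. Then

$$\|v\|^2=E(vW)=(EW)^2+\sum_jE(v_j\Pi_jW)\lesssim\beta_W\|v\|,$$

so $\|v_j\|\lesssim\beta_W$. Applying $\Pi_j$ to $v$ gives $v_j=\Pi_jW-EW-\sum_{i\ne j}\Pi_jv_i$. By (C.3), $\|\Pi_AW\|_\infty\lesssim\beta_W$. The choices $W=f$ and $W=w(X_l)$ prove the first two claims.

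For the third, $\Pi_lR_A=\Pi_lf_l+\sum_{j\ne l}\Pi_l\Delta_j$. The sum has supremum norm $\lesssim\|R_A\|$ by (C.3). Taylor's theorem and the boundedness of $\Pi_l$ in supremum norm give $\|\Pi_lf_l-f_l\|_\infty\lesssim\gamma$. ∎

**Proof of Lemma A.4.** (i) Let $\phi$ be a vector forming an orthonormal basis of $\mathcal V_B$. By (C.1), $|\phi|\lesssim m^{1/2}$. Put $\hat G=\mathbb P\phi\phi'$. Lemma A.1(i) gives $|\hat G-I|\lesssim m\lambda\le\eta^2$, so $\hat G^{-1}$ has operator norm at most 2.

With $v_0=\Pi_B(f-h)$, we have $\hat v-v_0=\phi'\hat G^{-1}z$, where

$$z=\{\mathbb P(\phi[Y]_\tau)-E(\phi Y)\}-(\mathbb P-E)\{\phi(h+v_0)\}.$$

The first part has norm $\lesssim m^{1/2}\lambda$ by Lemma A.1(ii). The vector $\phi(h+v_0)$ has norm $\lesssim m$ and second moment $\lesssim m$. By Lemma A.1(i), the second part has norm $\lesssim m^{1/2}\lambda+m\lambda^2$. Hence $|z|\lesssim m^{1/2}\lambda$.

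(ii) Take $B=A$ and $h=0$. By (i), (C.1) and Lemma A.3, $\|\hat f_A\|_\infty\lesssim1+m\lambda\lesssim1$.

Let $\varphi$ be a local basis element of $\mathcal V_l$, and write $w=\Pi_A(m^{1/2}\varphi)=c'\phi$. Lemma A.3 gives $\|w\|_\infty\lesssim1$. Holding $\hat f_A$ fixed in the expectation,

$$E\{m^{1/2}\varphi(\hat f_A-\Pi_Af)\}=c'\hat G^{-1}z=c'z-\{(\hat G-I)c\}'\hat G^{-1}z.$$

Since $w$ and $\Pi_Af$ are bounded, Lemma A.1 gives $|c'z|\lesssim\lambda$ and $|(\hat G-I)c|=|(\mathbb P-E)(\phi w)|\lesssim m^{1/2}\lambda$. The display is therefore $\lesssim\lambda+m\lambda^2\lesssim\lambda$ in absolute value. Take a union bound over $\varphi$ and use (C.2).

(iii) In a Lebesgue-orthonormal local basis, $\Gamma_l$ and $\hat\Gamma_l$ have one block of size $\lceil d\rceil$ per cell. The eigenvalues of $\Gamma_l$ lie in $[1/D,D]$. Each block of $\hat\Gamma_l$ averages matrices with norm $\lesssim m$ and second moment $\lesssim m$. By Lemma A.1(i), it is likely that every block has error $\lesssim m^{1/2}\lambda\le\eta m^{-1/2}\le\eta/H$. Equivalence of norms on each cell completes the proof. ∎

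**Proof of Lemma A.5.** The sequence $H_M$ first increases and then decreases geometrically. Thus any interval $[y,2y]$ contains at most four of its terms. For each fixed $c>0$,

$$
1\le H_M\le H,\qquad M\le H^2(H/H_M)^{1/d},\qquad\sum_M\{(H_M/H)^c+H_M^{-c}\}\lesssim1.\tag{C.4}
$$

Also $\gamma^{-1}\ge H^3$ and $m\le H^3$.

(a) For $q\le2$, this follows from (A.1). For $q>2$, use $\lambda\le1/H$ to get $H\tau^{1-q}=H\lambda^{2-2/q}\le\lambda H^{2/q}\le\eta\gamma$.

(b) and (d) follow from (2.1), because $2/r+\zeta\le1$ and $u\le q$.

(c) Let $\beta=\zeta+1/d<1$. By (C.4), it suffices to show that

$$(N_Mt_M)^{k-1}\ge\frac H{\eta\gamma}\Big(\frac{H_M}H\Big)^\beta.\tag{C.5}$$

If $q\le2$, then (A.1) gives $n\ge\{H/(\eta\gamma)\}^{q/(q-1)}$. By (2.1) and (C.4),
$$N_Mt_M\ge\{H/(\eta\gamma)\}^{1/(q-1)}(H_M/H)^\beta.$$
Raising this to the power $q-1\le1$ gives (C.5).

If $2<q\le3$, then $n\ge\gamma^{-2}H^{4/q}$ and $\eta t_M\ge\gamma H^{2/q}(H_M/H)^\zeta$. Hence

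$$N_Mt_M\ge(\eta\gamma)^{-1}H^{6/q-2}(H_M/H)^\beta\ge H^{6/q}.$$

Use the first bound for one factor and the second for the remaining power $q-2$. This gives $(N_Mt_M)^{q-1}\ge(\eta\gamma)^{-1}H^{4-6/q}(H_M/H)^\beta$, and $4-6/q\ge1$.

If $q>3$, then (b) and (A.1) give $(N_Mt_M)^2\ge\eta^{-2}n/m\ge\eta^{-2}\gamma^{-2}m^{-1/2}\ge H/(\eta\gamma)$.

(e) For $q\le2$, we have $\sum_Mt_M\lesssim\gamma H/\eta$, and (A.1) applies. For $q>2$, since $1/r+1/q=1/2$,

$$\eta t_MH_M^{-2/r}=\gamma H^{2/q}(H_M/H)^\zeta+n^{-1/2}\omega_M^{1/r}\Omega^{1/q}.$$

The quantity in (e) is therefore $\lesssim\eta\gamma^2+\eta^{-1}(\Omega L)^{1/2}/n$.

Note that $\omega_M\le mH_M^{4/u-4/r-1/d}$. If this exponent is negative, then $\Omega\lesssim m$. Otherwise $u=q$ and $\omega_M\le H^{8/q}$, so $\Omega\lesssim H^{8/q}\log m\le H^{8/q}L$. In both cases, (A.1) gives

$$(\Omega L)^{1/2}/n\lesssim(mL)^{1/2}/n+H^{4/q}\lambda^2\lesssim\eta^2\gamma^2.\qquad∎$$

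**Proof of Lemma A.6.** We suppress the argument $X_l$. Put

$$\hat a_\psi=t_M\sin(Z_\psi/t_M),\qquad\langle c,a\rangle_M=M^{-1}\sum_{\psi\in\Psi_M}c_\psi a_\psi,\qquad\hat Q=\sum_M\langle\hat a,a\rangle_M.$$

Given the second subsample, $\hat Q$ is the mean of $gU$ on a new observation.

Let $\mu_{\psi,s}=M\,E\{\mathbf 1(X_l\in I_\psi)|U|^s\}$. Bounded overlap of the supports and Jensen's inequality give

$$M^{-1}\sum_{\psi\in\Psi_M}\mu_{\psi,s}\lesssim1\quad(s\le q),\qquad\mu_{\psi,2}^{s/2}\lesssim\mu_{\psi,s}\quad(2\le s\le q).\tag{C.6}$$

For any function $w$,

$$\|w[U]_\tau\|\,(L/n)^{1/2}\lesssim\lambda\|w\|_r.\tag{C.7}$$

This is Hölder's inequality if $q>2$. If $q\le2$, it follows from $E[U]_\tau^2\lesssim\tau^{2-q}$.

*Step 1: $|E\hat Q-Q|\lesssim\eta\gamma^2$.* Fix $\psi$ and drop the indices. Let $\xi=w[U]_\tau/(Nt)$ and $\chi=Ee^{\mathrm i\xi}$. As $Z/t$ is a sum of $n$ independent copies of $\xi$,

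$$
E\hat a=t\operatorname{Im}(\chi^n)=\kappa\tilde a,\qquad\tilde a=nt\,E\sin\xi,\qquad\kappa=\frac1n\sum_{j=0}^{n-1}\chi^j\bar\chi^{\,n-1-j}.
$$

Here $|\kappa|\le1$ and $|1-\kappa|\le n|1-\chi|\le nE(1-\cos\xi)+|\tilde a|/t$. The inequalities $|\sin y-y|\le2|y|^k$ and $1-\cos y\le2|y|^{\bar q}$ give

$$|\tilde a-a|\lesssim\tau^{1-q}\mu_q+(Nt)^{1-k}\mu_k,\qquad nE(1-\cos\xi)\lesssim N(Nt)^{-\bar q}\mu_{\bar q}.$$

By Lemma A.5(b), $|a|/t\lesssim\eta$. Using $|E\hat a-a|\le|\tilde a-a|+|a||1-\kappa|$, we obtain

$$
|a|\,|E\hat a-a|\lesssim|a|\{\tau^{1-q}\mu_q+(Nt)^{1-k}\mu_k\}+\eta a^2+a^2N(Nt)^{-\bar q}\mu_{\bar q}.
$$

Divide by $M$ and sum over $M$ and $\psi$. The first term contributes $\lesssim\eta\gamma^2$ by (C.6) and Lemma A.5(a) and (c). The second contributes $\eta Q$.

If $q\le2$, the third term equals $(|a|/t)\,|a|(Nt)^{1-q}\mu_q$ and is dominated by the first. If $q>2$, use $a^2\lesssim|a|^{4/r}(\gamma H_M)^{4/q}$ and Hölder's inequality with exponents $r/2$ and $q/2$. By (C.6) and Lemma A.5(d), the third term then contributes

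$$\lesssim Q^{2/r}\gamma^{4/q}\Big\{\sum_MH_M^2(N_Mt_M^2)^{-q/2}\Big\}^{2/q}\lesssim\eta^2\gamma^2.$$

*Step 2: it is likely that $|\hat Q-E\hat Q|\lesssim\eta\gamma^2$.* As a function of $(Z_\psi)$, $\hat Q$ is 1-Lipschitz for the seminorm $|z|_*=\sum_M\langle|a|,|z|\rangle_M$. The vector contributed by one observation has seminorm $h\,|[U]_\tau|$, where $h=\sum_Mh_M$ and $h_M=\sum_{\psi\in\Psi_M}|a_\psi w_\psi|$.

We have $\|h_M\|\lesssim\gamma$ and $\|h_M\|_\infty\lesssim\gamma H_M$, so $\|h_M\|_r\lesssim\gamma H_M^{1-2/r}$. By (C.4), $\|h\|_\infty\lesssim\gamma H$ and $\|h\|_r\lesssim\gamma H^{1-2/r}$. Lemma A.1(i), (C.7), (A.1) and Lemma A.5(a) now give

$$|\hat Q-E\hat Q|\lesssim\gamma H^{1-2/r}\lambda+\gamma H\tau^{1-q}\lesssim\eta\gamma^2.$$

*Step 3: it is likely that $\lambda\|g\|_r\lesssim\eta\gamma^2$.* Let $g_M=\sum_{\psi\in\Psi_M}\hat a_\psi w_\psi$, so that $\|g_M\|_\infty\lesssim t_M$. If $q\le2$, the claim follows from Lemma A.5(e). Suppose that $q>2$. We first show that, likely for every $M$,

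$$M^{-1}\sum_{\psi\in\Psi_M}\min\{1,|Z_\psi|/t_M\}^u\le H_M^{-2}.\tag{C.8}$$

Let $u'=u/(u-1)$, and let $\mathcal B$ be the set of vectors $c$ with $|c_\psi|\le1$ and $M^{-1}\sum_\psi|c_\psi|^{u'}\le H_M^{-2}$. If (C.8) fails, there are numbers $0\le y_\psi\le\min\{1,|Z_\psi|/t_M\}$ with $M^{-1}\sum_\psi y_\psi^u=H_M^{-2}$. The choice $c_\psi=\operatorname{sign}(Z_\psi)y_\psi^{u-1}$ then shows that

$$\sup_{c\in\mathcal B}\langle c,Z\rangle_M\ge t_MH_M^{-2}.\tag{C.9}$$

We bound this supremum from above. Write $\langle c,Z\rangle_M=\mathbb P_2(w_c[U]_\tau)$ with $w_c=\sum_\psi c_\psi w_\psi$. Since $u'<2<r$, each $c\in\mathcal B$ satisfies $\|w_c\|_\infty\lesssim1$, $\|w_c\|_r\lesssim H_M^{-2/r}$ and $\langle c,c\rangle_M\le H_M^{-2}$. The Cauchy–Schwarz inequality and Lemma A.5(a) give

$$E\langle c,Z\rangle_M\lesssim\gamma/H_M+\tau^{1-q}\lesssim\gamma/H_M.$$

Rosenthal's inequality states that $E|\sum_i\xi_i|^u\le C_u\{(\sum_iE\xi_i^2)^{u/2}+\sum_iE|\xi_i|^u\}$ for independent centered variables and $u\ge2$. As $N_M\ge1$, it yields

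$$E|Z_\psi-EZ_\psi|^u\lesssim(\mu_{\psi,2}/N_M)^{u/2}+N_M^{1-u}\mu_{\psi,u}\lesssim N_M^{-u/2}\mu_{\psi,u}.$$

By Hölder's inequality and (C.6),
$$E\sup_{c\in\mathcal B}\langle c,Z-EZ\rangle_M\lesssim H_M^{-2+2/u}N_M^{-1/2}.$$

Apply Lemma A.1(iii) to a countable dense subset of $\mathcal B$. By (C.7), (A.1) and Lemma A.5(a), its deviation terms are $\lesssim\lambda H_M^{-2/r}+\tau^{1-q}\lesssim\gamma/H_M$. Hence, with probability at least $1-2e^{-L}$,

$$\sup_{c\in\mathcal B}\langle c,Z\rangle_M\lesssim H_M^{-2}\big(\gamma H_M+H_M^{2/u}N_M^{-1/2}\big)\lesssim\eta\,t_MH_M^{-2}.$$

This excludes (C.9). A union bound over $M$ proves (C.8), and therefore $\|g_M\|_u\lesssim t_MH_M^{-2/u}$.

We now combine the levels by a standard real interpolation argument (cf. Bergh and Löfström, 1976), which avoids a logarithmic loss. Let $g^*$ be the decreasing rearrangement of $|g(X_l)|$ on $(0,1)$. By Markov's inequality,

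$$g^*(y)\le\sum_{M:\,yH_M^2\le1}\|g_M\|_\infty+y^{-1/u}\sum_{M:\,yH_M^2>1}\|g_M\|_u.$$

Put $\pi_M=t_MH_M^{-2/r}$ and $J(z)=\min\{z^{1/r},z^{1/r-1/u}\}$. The last display gives $y^{1/r}g^*(y)\lesssim\sum_M\pi_MJ(yH_M^2)$. Since $u<r$ and the $H_M$ are geometrically spaced, $\sum_MJ(yH_M^2)\lesssim1$ and $\int_0^\infty J(z)\,dz/z\lesssim1$. By Jensen's inequality,

$$\|g\|_r^r=\int_0^1\{y^{1/r}g^*(y)\}^r\,\frac{dy}y\lesssim\sum_M\pi_M^r\int_0^1J(yH_M^2)\,\frac{dy}y\lesssim\sum_Mt_M^rH_M^{-2}.$$

Lemma A.5(e) completes this step.

*Step 4: the third subsample.* Condition on a second subsample for which Steps 2 and 3 hold. The variable $W=\lambda gU/(\eta\gamma^2)$ satisfies $\|W\|_{\bar q}\lesssim1$, because $\|gU\|_{\bar q}\le\|g\|_r\|U\|_q$. Truncating $gU$ at $\tau'$ is the same as truncating $W$ at $(n/L)^{1/\bar q}$. By Lemma A.1(ii), it is likely that $|\mathbb P_3[gU]_{\tau'}-\hat Q|\lesssim\eta\gamma^2$. Together with Steps 1 and 2, this proves the lemma. ∎
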